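\documentclass[12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\nb}{{\bar n}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\iprod}[1]{\langle #1\rangle}
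\newcommand{\tr}[1]{\mathrm{Tr}\{#1\}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}

\begin{frontmatter}

\title{Memoryless stabilization of a dark photon-number state on the full Fock space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we ask whether a photon-number state can be stabilized by a controller that stores nothing. The model is the ideal, untruncated photon box with bounded real displacements, which may depend only on the latest measurement outcome and on fresh randomness. Such a controller gives almost sure convergence from every initial state if and only if the phase shift $\phi$ is an irrational multiple of $\pi$, one outcome never occurs in the target state, and the cavity is displaced after that outcome only, with positive probability. A fixed pulse of any nonzero amplitude suffices. For symmetric random pulses satisfying Cram\'er's condition we find the exact rate. From any pure state other than the target, the mean infidelity $\varepsilon_k$ satisfies $\liminf\varepsilon_k\ln k=2h$ and $\limsup\varepsilon_k\ln k=2(\mu-1)h$. Here $\mu$ is the irrationality exponent of $\phi/\pi$, and $h=V+O(\sqrt V)$, where $V$ is the logarithmic part of the Lyapunov function of Somaraju, Mirrahimi and Rouchon at the initial state. The mechanism is recurrence in the phase plane. For two or more modes, with rationally independent phases and pulses that have a density, the same rule fails with positive probability from every state other than the target.
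\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper we study the Markov process~\eqref{eqn:process} of a cavity mode that is probed by a stream of atoms and displaced by a classical source. Each atom performs a Quantum Non-Demolition (QND) measurement with outcome $g$ or $e$, and the aim is to reach a Fock state $\ket\nb$. Feedback for this system was designed on a truncated Fock space in~\cite{Mirrahimi2009,Dotsenko2009} and realized in~\cite{Sayrin2011}.

Without truncation the photon number may escape to infinity. Somaraju, Mirrahimi and Rouchon~\cite{SMR} prevent this with a Lyapunov function whose main part is
\[
V(\psi)=\sum_n\sigma_n|\iprod{n|\psi}|^2,\qquad \sigma_n\sim\ln n .
\]
Their controller minimizes this function, with a small correction, at every step, and so needs the whole state vector. Their theorem gives convergence with probability $1-\epsilon$, for initial laws with a prescribed bound on the mean of the Lyapunov function. Silveira, Pereira da Silva and Rouchon~\cite{Silveira2015} obtain almost sure convergence by state feedback with a different actuator, which exchanges single photons, for initial states of bounded photon number.

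The logarithm in~\cite{SMR} suggests that much less is needed. The photon number is the squared radius in the phase plane, and the logarithm of the radius is the potential that makes a planar random walk recurrent. We therefore ask two questions. Can a controller that knows nothing about the state, and remembers nothing, find the target by recurrence alone? If so, is $V$ a quantity that one can observe in the closed loop?

Both answers are positive when the target is \emph{dark}, meaning that it never produces one of the outcomes, say $e$, and the phase shift is an irrational multiple of $\pi$. The rule ``displace by $\bar\alpha$ after each $e$'' then stabilizes the target almost surely, from every initial state and for every $\bar\alpha>0$. Theorem~\ref{the:conv} proves this and lists all memoryless controllers that work. For symmetric pulses satisfying Cram\'er's condition and almost every phase shift, Theorem~\ref{the:rate} shows that the mean infidelity is asymptotic to $(2V+O(\sqrt V))/\ln k$. Theorem~\ref{the:modes} gives the other half of P\'olya's dichotomy: with several modes and pulses that have a density, the rule fails. The rate is slow, and we do not propose this rule as a competitor in speed to filter-based control.

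Direct feedback of the measurement signal goes back to Wiseman~\cite{Wiseman1994}, and its stabilizing power in finite dimension is analysed in~\cite{Ticozzi2009,Bolognani2010}. Noise as a control and reduced filters are used in~\cite{Cardona2020}, and a moving average replaces the filter in~\cite{Franceschetti2026}, again in finite dimension. Accumulation in a dark state through random kicks, with long delays in nearly dark states, is the principle of subrecoil laser cooling~\cite{Aspect1988,Bardou2002}. Recurrence and absorption for quantum Markov evolutions are developed in~\cite{Fagnola2003,Carbone2021}. From classical probability we borrow logarithmic cutoffs, the Dirichlet principle~\cite{Lyons2016}, and the link between the potential kernel and $1/\ln k$ survival laws~\cite{Spitzer1976}. These tools do not apply directly, because the populations of the cavity do not form a Markov chain and the coherences have to be controlled. We know of no earlier convergence theorem or rate for a memoryless controller of the untruncated photon box.

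\subsection{Outline}
Section~\ref{sec:defs} describes the model and collects some formulas. Section~\ref{sec:main} states the three theorems, gives an overview of the proofs and then carries them out. No result of~\cite{SMR} is used. The last section lists what remains open.

\section{Definitions and System Description}\label{sec:defs}

\subsection{Notation}
The Fock space $\cH$ has basis $\ket n$, $n\ge0$, annihilation operator $a$ and number operator $N=a^\dagger a$. We put $P=\ket\nb\bra\nb$, $Q=I-P$, $\psi_{(n)}=\iprod{n|\psi}$ and $X_{nm}=\iprod{n|X|m}$. A vector or matrix is \emph{finite} if it has finitely many nonzero entries. The trace norm is $\|\cdot\|_1$, and $\fS$ is the space of Hilbert--Schmidt operators, with norm $\|\cdot\|_2$ and inner product $\iprod{X,Y}=\tr{X^\dagger Y}$.

We identify a sequence $f$ with the operator $f(N)$ and write
\[
\nabla f_n=f_{n+1}-f_n,\qquad \Delta f_n=(n+1)\nabla f_n-n\nabla f_{n-1},\qquad H_n=\sum_{j=1}^n\frac1j .
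\]
Positive constants $C$ may change from line to line. They depend only on the target, the phase shift and the law of the pulses.

The weights of~\cite{SMR} are $\sigma_n=\sum_{j=\nb+1}^n(j^{-1}+j^{-2})$ for $n>\nb$. We use only that
\begin{equation}\label{eqn:sigma}
\sigma_\nb=0,\qquad \sigma_n>0\ \ (n\ne\nb),\qquad \sigma_n=\ln(n+2)+O(1).
\end{equation}
We regard $V(\psi)=\sum_n\sigma_n|\psi_{(n)}|^2$ as a quadratic form, with domain $\cD(V)=\{V<\infty\}$.

\subsection{Discrete-time Markov process}
Let $M_g=\cos(\theta+N\phi)$, $M_e=\sin(\theta+N\phi)$ and $D_\xi=\exp(\xi a^\dagger-\bar\xi a)$. Given the unit vector $\psi_k$, the outcome $y_k=y\in\{g,e\}$ occurs with probability $\|M_y\psi_k\|^2$, and
\begin{equation}\label{eqn:process}
\psi_{k+1}=D_{\alpha_k}\frac{M_{y_k}\psi_k}{\|M_{y_k}\psi_k\|},\qquad \alpha_k\in[-\bar\alpha,\bar\alpha].
\end{equation}

\begin{definition}
A \emph{memoryless feedback} is a pair $(\nu_g,\nu_e)$ of probability measures on $[-\bar\alpha,\bar\alpha]$. Conditionally on the past and on $y_k$, the pulse $\alpha_k$ has law $\nu_{y_k}$. A feedback is \emph{stabilizing} if $|\iprod{\nb|\psi_k}|\to1$ almost surely for every initial unit vector.
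\end{definition}

For $\psi_0=\psi$, the mean infidelity is $\varepsilon_k(\psi)=\bbE[1-|\iprod{\nb|\psi_k}|^2]$. It equals $\iprod{\psi|\bbT^{*k}(Q)|\psi}$, where $\bbT^*$ is the dual of the averaged channel
\[
\bbT(\rho)=\sum_y\int D_\beta M_y\rho M_yD_{-\beta}\,d\nu_y(\beta).
\]

\subsection{Some useful formulas}
Let $\bbL X=[a^\dagger-a,X]$. The group $e^{\beta\bbL}X=D_\beta XD_{-\beta}$ is isometric for $\|\cdot\|_1$ and $\|\cdot\|_2$. On $\fS$ the generator $\bbL$ is skew-adjoint. Finite matrices are analytic vectors for it and form a core. Hence $X\in\fS$ lies in its domain as soon as the commutator, computed entrywise, lies in $\fS$. From $\bbL a=\bbL a^\dagger=-I$ and $[a,f]=(\nabla f)a$ we get
\begin{equation}\label{eqn:L}
\begin{gathered}
\bbL f=-a^\dagger(\nabla f)-(\nabla f)a,\\
\bbL^2f=2\Delta f+\Omega_f,\qquad \Omega_f=a^{\dagger2}(\nabla^2f)+(\nabla^2f)a^2 .
\end{gathered}
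\end{equation}

\begin{lemma}\label{lem:finite}
If $\chi\ne0$ is a finite vector and $\beta\ne0$ is real, then $\iprod{n|D_\beta\chi}\ne0$ for all large $n$.
\end{lemma}
\begin{proof}
Write $\chi=p(a^\dagger)\ket0$ with $p$ a polynomial. Then $D_\beta\chi=e^{-\beta^2/2}p(a^\dagger-\beta)e^{\beta a^\dagger}\ket0$. Its $n$th entry is $\beta^nq(n)/\sqrt{n!}$, where $q$ is a nonzero polynomial of the same degree as $p$.
\end{proof}

The Weyl transform $\hat X(\xi)=\tr{XD_\xi}$ extends to $\fS$ and satisfies the Plancherel identity $\|X\|_2^2=\pi^{-1}\int_\bbC|\hat X|^2$ (see~\cite[Ch.~5]{Holevo}). It turns $\bbL$ into multiplication by $i\tau$, where $\tau=2\,\im\xi$. If $U=e^{i\phi N}$, the transform of $UXU^\dagger$ is $\hat X(e^{-i\phi}\xi)$. When $\sin\phi\neq0$ we have $|\xi|^2\le C(|\im\xi|^2+|\im e^{i\phi}\xi|^2)$, so a change of variable and the triangle inequality give
\begin{equation}\label{eqn:rot}
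\int\min(1,|\xi|^2)|\hat X|^2\le C\int\min(1,|\tau|^2)|\hat X|^2+C\|UXU^\dagger-X\|_2^2 .
\end{equation}
The same holds for $d$ modes, with $\xi\in\bbC^d$ and $U=\exp(i\sum_j\phi_jN_j)$, if every $\sin\phi_j\ne0$.

\section{Main Results}\label{sec:main}

We consider the following assumption.
\begin{enumerate}
\item[D1] The number $\phi/\pi$ is irrational and, possibly after exchanging the labels $g$ and $e$, we have $M_e\ket\nb=0$, $\nu_g=\delta_0$ and $\nu_e\ne\delta_0$.
\end{enumerate}
Under D1 we write $\nu=\nu_e$ and call the outcome $e$ a \emph{click}. Any target can be made dark by choosing the Ramsey phase $\theta=-\nb\phi$.

\begin{theorem}\label{the:conv}
A memoryless feedback is stabilizing if and only if D1 holds. In that case, almost surely only finitely many nonzero pulses are applied.
\end{theorem}

No moment condition is placed on the initial state. For the rate we need a second assumption, in which $\hat\nu(\tau)=\int e^{i\beta\tau}d\nu(\beta)$.
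\begin{enumerate}
\item[D2] The law $\nu$ is symmetric and $\limsup_{|\tau|\to\infty}|\hat\nu(\tau)|<1$ (Cram\'er's condition).
\end{enumerate}
The uniform law on $[-\bar\alpha,\bar\alpha]$ is an example. Let $\|x\|_\bbZ$ be the distance from $x$ to the nearest integer. The irrationality exponent of $\phi/\pi$ is
\[
\mu=1+\limsup_{q\to\infty}\frac{\ln(1/\|q\phi/\pi\|_\bbZ)}{\ln q}\in[2,\infty].
\]
It equals $2$ for almost every $\phi$~\cite{Khinchin}.

\begin{theorem}\label{the:rate}
Suppose D1 and D2 hold. There is a quadratic form $h$ on $\cD(V)$ such that, for unit vectors $\psi\in\cD(V)$,
\begin{equation}\label{eqn:hV}
C^{-1}V(\psi)\le h(\psi)\le CV(\psi),\qquad |h(\psi)-V(\psi)|\le C\sqrt{V(\psi)} .
\end{equation}
Put $h=\infty$ outside $\cD(V)$. Then every unit vector $\psi\notin\bbC\ket\nb$ satisfies
\[
\liminf_{k\to\infty}\varepsilon_k(\psi)\ln k=2h(\psi),\qquad
\limsup_{k\to\infty}\varepsilon_k(\psi)\ln k=2(\mu-1)h(\psi).
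\]
\end{theorem}

\begin{remark}
Under D1 and D2, and for almost every $\phi$, the domain $\cD(V)$ introduced in~\cite{SMR} is thus exactly the set of initial states with $\varepsilon_k=O(1/\ln k)$. The size of the pulses does not enter the leading term $2V$. The controller does not cool the cavity on average: if $v$ is the variance of $\nu$, then $\bbT^*(N)=N+vM_e^2\ge N$.
\end{remark}

For $d$ modes we take a target $\ket{\nb_1,\dots,\nb_d}$ and
\[
M_g=\cos\sum_j\phi_j(N_j-\nb_j),\qquad M_e=\sin\sum_j\phi_j(N_j-\nb_j).
\]
After each click we apply $D_\beta=\exp\sum_j\beta_j(a_j^\dagger-a_j)$ with $\beta$ drawn from a law $\nu$, and after $g$ we do nothing.

\begin{theorem}\label{the:modes}
Let $d\ge2$, let $\pi,\phi_1,\dots,\phi_d$ be rationally independent, and let $\nu$ have a density on $[-\bar\alpha,\bar\alpha]^d$. Then $\lim_k\varepsilon_k(\psi)>0$ for every unit vector $\psi$ that is not a multiple of the target.
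\end{theorem}

\subsection{Overview of Proof}
We first observe the process at its clicks. The occupation operator of this chain is bounded by $I$ and satisfies an energy identity (Lemma~\ref{lem:green}). Testing its balance equation against a logarithmic cutoff shows that no probability flows to infinity (Lemma~\ref{lem:rec}). A pulse with nonzero mean produces a drift, which we handle by centring the cutoff halfway along the pulse. An irreducibility argument then gives Theorem~\ref{the:conv}.

For the rate we compare the discounted fidelity with the potential of a birth and death chain. This chain has generator $\Delta$ and is killed at the nearly dark levels. Its capacity $\gamma$ depends on the arithmetic of $\phi$ (Lemma~\ref{lem:arith}). The error of the comparison has energy $O(\gamma^2)$ (Lemma~\ref{lem:error}), and an operator inequality (Lemma~\ref{lem:sob}) converts energy into a bound for each initial state. With several modes the energy identity itself forces a positive probability of escape.

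\subsection{Proof of Convergence}\label{sub:conv}
We assume D1 until further notice. Up to irrelevant signs, $M_g$ and $M_e$ have eigenvalues $c_n=\cos((n-\nb)\phi)$ and $s_n=\sin((n-\nb)\phi)$. Note that $s_n\neq0$ for $n\ne\nb$, and that $c_n=c_m$ only if $n-\nb=\pm(m-\nb)$.

Since $\bbT^*(P)\ge M_gPM_g=P$, the fidelity $|\iprod{\nb|\psi_k}|^2$ is a bounded submartingale and $\bbT^{*k}(Q)$ decreases to an operator $F=\bbT^*(F)$. From a state $\chi$, the probability of never clicking is $\lim_j\|M_g^j\chi\|^2=|\iprod{\nb|\chi}|^2$. Hence $\varepsilon_k$ is the probability of a click at some step $\ge k$, and $\iprod{\psi|F|\psi}$ is the probability of infinitely many clicks. We must show that $F=0$. If $\chi\in\ker F$, the equation $F=\bbT^*(F)$ and continuity in $\beta$ give
\begin{equation}\label{eqn:ker}
M_g\chi\in\ker F,\qquad D_\beta M_e\chi\in\ker F\quad\text{for all }\beta\in\operatorname{supp}\nu .
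\end{equation}

For $\frac12\le z\le1$ define the positive maps
\[
\bbK=\int e^{\beta\bbL}\,d\nu(\beta),\qquad \bbS_z(X)=\sum_{j\ge0}z^{j+1}M_eM_g^jXM_g^jM_e .
\]
We have $\bbK(I)=I$, $\bbS_1(I)=Q$ and $\bbS_z(I)\le zI$. The map $\bbS_z$ multiplies $X_{nm}$ by
\[
S^z_{nm}=\frac{zs_ns_m}{1-zc_nc_m},\qquad\text{with } S^z_{\nb\nb}=0 .
\]
Since $|s_ns_m|+|c_nc_m|\le1$, we have $|S^z_{nm}|\le z$. For $(n,m)\ne(\nb,\nb)$,
\begin{equation}\label{eqn:S}
1-S^z_{nm}=\frac{1-z\cos((n-m)\phi)}{1-zc_nc_m}\ge\frac{1-\cos((n-m)\phi)}4 .
\end{equation}

Start the process from the mixture $\bbK(P)$. Then $\rho_j=(\bbK\bbS_1)^j\bbK(P)$ is the unnormalized averaged state just after the $j$th click and its pulse, and $(\rho_j)_{\nb\nb}$ is the probability of exactly $j$ clicks. For $0<t<1$ put
\[
G=\sum_{j\ge0}t^j\rho_j,\qquad W=P+t\,\bbS_1(G),\qquad p=1-G_{\nb\nb}.
\]
The operators $G$ and $W$ are trace class, $G=\bbK(W)$, and $p\downarrow\tr{F\bbK(P)}$ as $t\uparrow1$.

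\begin{lemma}\label{lem:green}
We have $0\le G\le I$, $0\le W\le I$ and
\begin{equation}\label{eqn:energy}
\big(\|W\|_2^2-\|\bbK W\|_2^2\big)+\sum_{(n,m)\ne(\nb,\nb)}\big(1-(tS^1_{nm})^2\big)|G_{nm}|^2\le2p .
\end{equation}
Both terms on the left are non-negative.
\end{lemma}
\begin{proof}
If $0\le X\le I$, then $0\le P+t\,\bbS_1(X)\le I$. The bounds follow by induction on the partial sums of $G$. Next, $\|W\|_2^2=1+t^2\|\bbS_1G\|_2^2$ and $\bbK W=G$, so the left side of~\eqref{eqn:energy} equals $1-(1-p)^2$. Finally, $\bbK$ is a contraction of $\fS$ and $|S^1_{nm}|\le1$.
\end{proof}

\begin{lemma}\label{lem:rec}
$\tr{F\bbK(P)}=0$.
\end{lemma}
\begin{proof}
Let $\bar\beta$ and $v$ be the mean and variance of $\nu$. Let $f$ be a finitely supported real sequence with $f_\nb=1$, and put $X=f+\frac12\bar\beta\,\bbL f$. Taylor's formula in trace norm gives
\[
\bbK^*X=\int e^{-\beta\bbL}X\,d\nu=f-\tfrac12\bar\beta\,\bbL f+\tfrac12v\,\bbL^2f+O(\|\bbL^3f\|_1).
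\]
Since $\tr{XG}=\tr{(\bbK^*X)W}$ and $\|W\|\le1$, we obtain
\begin{equation}\label{eqn:flux}
\tr{f(W-G)}=\tfrac12\bar\beta\,\tr{(\bbL f)(G+W)}-\tfrac12v\,\tr{(\bbL^2f)W}+O(\|\bbL^3f\|_1).
\end{equation}
The left side equals $p-(1-t)\sum_{n\ne\nb}f_nG_{nn}$, which tends to $\tr{F\bbK(P)}$ as $t\uparrow1$. We bound the right side uniformly in $t$.

The matrix $\bbL f$ has entries only where $|n-m|=1$. At such an entry write $S=S^1_{nm}$, so that $(G+W)_{nm}=(1+tS)G_{nm}$. By~\eqref{eqn:S},
\[
1-tS\ge\min(1,1-S)\ge\tfrac14(1-\cos\phi),
\]
and hence $(1+tS)^2\le C(1-t^2S^2)$. By~\eqref{eqn:energy} and the Cauchy--Schwarz inequality, the first term in~\eqref{eqn:flux} is at most $C\|\bbL f\|_2$.

For the second term let $b$ be the difference of two independent pulses, so that $\bbE b^2=2v$. By~\eqref{eqn:energy},
\[
\bbE\|e^{b\bbL}W-W\|_2^2=2\big(\|W\|_2^2-\|\bbK W\|_2^2\big)\le4 .
\]
Taylor's formula also gives
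\[
b\,\tr{(\bbL f)(e^{b\bbL}W-W)}=b\,\tr{W(e^{-b\bbL}-1)\bbL f}=-b^2\tr{(\bbL^2f)W}+O(\|\bbL^3f\|_1).
\]
Taking expectations bounds $v|\tr{(\bbL^2f)W}|$ by $C(\|\bbL f\|_2+\|\bbL^3f\|_1)$. Therefore
\begin{equation}\label{eqn:cut}
\tr{F\bbK(P)}\le C\big(\|\bbL f\|_2+\|\bbL^3f\|_1\big).
\end{equation}

Fix a smooth function $\zeta$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For large $r$ take $f_n=\zeta(r^{-1}\ln(n+1))$. For $j=1,2,3$ we have $|\nabla^jf_n|\le Cr^{-1}(n+1)^{-j}$, and these differences vanish for $n\ge e^r$. By~\eqref{eqn:L},
\[
\|\bbL f\|_2^2=2\sum_n(n+1)(\nabla f_n)^2\le C/r .
\]
Also by~\eqref{eqn:L}, $\bbL^3f$ is a fixed linear combination of the operators $a^{\dagger i}(\nabla^2f)a^j$ with $i+j=1$ and $a^{\dagger i}(\nabla^3f)a^j$ with $i+j=3$. Summing the moduli of its entries gives
\[
\|\bbL^3f\|_1\le Cr^{-1}\sum_n(n+1)^{-3/2}.
\]
Letting $r\to\infty$ in~\eqref{eqn:cut} proves the lemma.
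\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:conv}]
Suppose D1 holds and fix $\beta\ne0$ in the support of $\nu$. Lemma~\ref{lem:rec} gives $D_\beta\ket\nb\in\ker F$. By~\eqref{eqn:ker}, $\ker F$ is invariant under the spectral projections of $M_g$. The eigenvalue $c_n$ is simple for $n>2\nb$, so Lemma~\ref{lem:finite} shows that $\ket n\in\ker F$ for all large $n$. By~\eqref{eqn:ker} again, $D_\beta\ket n\in\ker F$ for all large $n$.

If $\chi\perp\ker F$, then both $\chi$ and $D_{-\beta}\chi$ are finite vectors, so $\chi=0$ by Lemma~\ref{lem:finite}. Thus $F=0$. There are almost surely finitely many clicks, and the fidelity, being a bounded submartingale whose mean tends to $1$, tends to $1$ almost surely.

Conversely, let $(\nu_g,\nu_e)$ be any stabilizing memoryless feedback. Then $\bbT^k(P)\to P$ in trace norm, so $\bbT(P)=P$. This means that
\[
\sum_y\|M_y\ket\nb\|^2\int|\iprod{\nb|D_\beta|\nb}|^2\,d\nu_y(\beta)=1 .
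\]
By Lemma~\ref{lem:finite} the integrand is less than $1$ for $\beta\ne0$. Hence $\nu_y=\delta_0$ whenever $M_y\ket\nb\neq0$. The two laws are not both $\delta_0$, since every Fock state would then be stationary. After relabelling we therefore have $M_e\ket\nb=0$, $\nu_g=\delta_0$ and $\nu_e\ne\delta_0$. Finally, if $q\phi\in\pi\bbZ$ for an integer $q\ge1$, the state $\ket{\nb+q}$ never clicks and never moves. So $\phi/\pi$ is irrational.
\end{proof}

\begin{remark}
For irrational $\phi/\pi$, a deterministic controller with finitely many internal states also needs a dark target. Suppose that it is stabilizing and that neither $M_y$ annihilates $\ket\nb$. Its pulses take finitely many values, so they vanish eventually along any convergent trajectory.

Call an internal state silent if no sequence of outcomes leads from it to a nonzero pulse. From any other internal state, some word of bounded length triggers a pulse, and near the target this word has conditional probability bounded below. By the conditional Borel--Cantelli lemma, the controller must fall silent after some finite word. The product of the operators $D_\alpha M_y$ along that word has a finite-dimensional kernel, so it maps some initial vector outside $\bbC\ket\nb$. From then on the conditional mean of the fidelity is constant and less than $1$, a contradiction.
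\end{remark}

\subsection{Properties of the energy form}
In this subsection and the next we assume D1 and D2. On $\fS$ the map $\bbK$ is self-adjoint, with Weyl multiplier $\hat\nu(\tau)$. We have $|\hat\nu(\tau)|<1$ for $\tau\ne0$, since otherwise $|\hat\nu|$ would be periodic, contrary to D2. Hence, for some $b_0<2$,
\begin{equation}\label{eqn:nu}
\begin{gathered}
C^{-1}\min(1,\tau^2)\le1-\hat\nu(\tau)\le\min(b_0,\tfrac12v\tau^2),\\
|1-\hat\nu(\tau)-\tfrac12v\tau^2|\le C\tau^2\sqrt{1-\hat\nu(\tau)} .
\end{gathered}
\end{equation}
Put $\bbA_z=1-\bbS_z$ and $\bbB=1-\bbK$, and define
\[
\cE_z(X)=\iprod{X,\bbA_zX}+\iprod{X,\bbB X},\qquad \cB_z(X,Y)=\iprod{X,(1-\bbS_z\bbK)Y}.
\]

\begin{lemma}\label{lem:form}
Uniformly in $\frac12\le z\le1$, we have $|X_{\nb\nb}|^2\le\cE_z(X)$, $\cE_1\le2\cE_z$ and
\[
\re\cB_z(X,X)\ge C^{-1}\cE_z(X),\qquad |\cB_z(X,Y)|^2\le C\cE_z(X)\cE_z(Y).
\]
\end{lemma}
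\begin{proof}
The first bound holds because $S^z_{\nb\nb}=0$. By~\eqref{eqn:S}, $1-S^z_{nm}$ lies between $1$ and $1-S^1_{nm}\in[0,2]$, which gives the second. For the last two, write
\[
1-\bbS_z\bbK=\bbA_z+\bbB-\bbA_z\bbB .
\]
Since $0\le\bbA_z\le2$ and $0\le\bbB\le b_0$, we have
\[
|\iprod{\bbA_zX,\bbB Y}|^2\le2b_0\iprod{X,\bbA_zX}\iprod{Y,\bbB Y}.
\]
This proves boundedness. It also gives $|\iprod{\bbA_zX,\bbB X}|\le\sqrt{b_0/2}\,\cE_z(X)$, which proves the lower bound.
\end{proof}

\begin{lemma}\label{lem:sob}
For $X\in\fS$ and $\psi\in\cD(V)$,
\[
\|X\psi\|^2\le C\,\cE_1(X)\sum_n\ln(n+2)|\psi_{(n)}|^2 .
\]
\end{lemma}
\begin{proof}
By~\eqref{eqn:S}, $\|UXU^\dagger-X\|_2^2\le8\iprod{X,\bbA_1X}$. With~\eqref{eqn:rot} and~\eqref{eqn:nu} this gives
\[
\int\min(1,|\xi|^2)|\hat X|^2\le C\cE_1(X).
\]
Let $\psi$ and $\chi$ be unit vectors and put $Y=\ket\psi\bra\chi-\iprod{\chi|\psi}P$. Then
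\[
\iprod{\chi|X|\psi}=\tr{XY}+\iprod{\chi|\psi}X_{\nb\nb}.
\]
By Plancherel's identity, the Cauchy--Schwarz inequality and Lemma~\ref{lem:form}, it suffices to show that
\[
\int\frac{|\hat Y|^2}{\min(1,|\xi|^2)}\le C\sum_n\ln(n+2)|\psi_{(n)}|^2 .
\]
The region $|\xi|>1$ contributes at most $\pi\|Y\|_2^2\le4\pi$. Since $\tr Y=0$,
\[
|\hat Y(\xi)|\le\|(D_\xi-I)\psi\|+\|(D_\xi-I)\ket\nb\| .
\]
Split $\psi$ at $N+1=|\xi|^{-2}$. Apply $\|(D_\xi-I)\psi'\|\le2|\xi|\,\|(N+1)^{1/2}\psi'\|$ to the lower part and $\|D_\xi-I\|\le2$ to the upper part. This gives
\[
\|(D_\xi-I)\psi\|^2\le8\sum_n\min(1,(n+1)|\xi|^2)|\psi_{(n)}|^2,
\]
and likewise for $\ket\nb$. The claim follows because
\[
\int_{|\xi|\le1}\min(1,m|\xi|^2)|\xi|^{-2}\,d^2\xi=\pi(1+\ln m)\qquad(m\ge1).\qedhere
\]
\end{proof}

\subsection{Proof of the Rate}
Let $0<\lambda\le\frac12$ and $z=1-\lambda$. Put $\kappa_\nb=0$ and
\[
\kappa_n=\frac{1-S^z_{nn}}v=\frac1v\cdot\frac\lambda{\lambda+zs_n^2}\qquad(n\ne\nb).
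\]
Define the capacity
\begin{equation}\label{eqn:gamma}
\gamma=\gamma(\lambda)=\min\Big\{\sum_n(n+1)(\nabla f_n)^2+\sum_n\kappa_nf_n^2\ :\ f_\nb=1\Big\},
\end{equation}
where $f$ ranges over real sequences. From now on $f$ denotes the minimizer, which exists and is unique by the projection theorem. It lies in $\ell^2$ because $\kappa_n\ge\lambda/v$ for $n\neq\nb$, and truncation shows that $0\le f\le1$.

\begin{lemma}\label{lem:chain}
The minimizer satisfies
\[
\Delta f=\kappa f-\gamma P,\qquad \sum_n\kappa_nf_n=\gamma,\qquad 0\le1-f_n\le\gamma|H_n-H_\nb| .
\]
Moreover $f$ lies in the domain of $\bbL^2$, and $\|\Omega_f\|_2+\|\bbL^2f\|_2\le C\gamma$.
\end{lemma}
\begin{proof}
By minimality, the bilinear form in~\eqref{eqn:gamma} takes the value $\gamma f'_\nb$ on $(f,f')$ for every finite sequence $f'$. This is the first identity. Summing it gives
\begin{equation}\label{eqn:J}
J_n:=(n+1)\nabla f_n=\sum_{m\le n}\kappa_mf_m-\gamma\,\mathbf 1_{n\ge\nb}.
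\end{equation}
The sequence $J_n$ is eventually monotone and $\sum_nJ_n^2/(n+1)\le\gamma$, so $J_n\to0$. Hence $\sum_n\kappa_nf_n=\gamma$ and $|J_n|\le\gamma$, which gives the bound on $1-f_n$.

It follows that $\|\Delta f\|_2\le\|\Delta f\|_1=2\gamma$. The identity
\[
(n+2)\nabla^2f_n=\Delta f_{n+1}-\frac{J_n}{n+1}
\]
gives $\|\Omega_f\|_2\le C\gamma$. Since $\bbL f\in\fS$ by~\eqref{eqn:gamma}, the rest follows from~\eqref{eqn:L}.
\end{proof}

\begin{lemma}\label{lem:arith}
As $\lambda\to0$, the lower limit of $\gamma\ln(1/\lambda)$ is $2$ and its upper limit is $2(\mu-1)$.
\end{lemma}
\begin{proof}
For an integer $R>\nb$ put $K(R)=\sum_{n\le R}\kappa_n$. Lemma~\ref{lem:chain} gives $\gamma\ge K(R)(1-\gamma H_R)$. In~\eqref{eqn:gamma} we may use the sequence that equals $1$ up to $\nb$, vanishes from $R$ on, and is affine in $H_n$ in between. Thus
\begin{equation}\label{eqn:two}
\frac1\gamma\le H_R+\frac1{K(R)},\qquad \gamma\le\frac1{H_R-H_\nb}+K(R).
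\end{equation}
Let $x=\phi/\pi$ and note that $2\|jx\|_\bbZ\le|s_{\nb+j}|\le\pi\|jx\|_\bbZ$.

\emph{Lower bounds.} If $q\ge1$ and $\|qx\|_\bbZ\le\sqrt\lambda$, then $\kappa_{\nb+q}\ge C^{-1}$, so $1/\gamma\le\ln q+C$. Dirichlet's theorem provides such a $q\le\lambda^{-1/2}$. Hence the lower limit is at least $2$. Taking $\lambda=\|qx\|_\bbZ^2$ along a sequence that realizes $\mu$ shows that the upper limit is at least $2(\mu-1)$.

\emph{Upper bounds.} Let $d_R=\min_{1\le j\le R}\|jx\|_\bbZ$. The points $(n-\nb)x$, $0\le n\le R$, are $d_R$-separated modulo $1$, and one of them is $0$. Therefore
\[
K(R)\le C\lambda\sum_{n\le R,\ n\ne\nb}s_n^{-2}\le C\lambda d_R^{-2}.
\]
If $\mu-1<w'<w<\infty$, then $d_R\ge R^{-w'}$ for large $R$. Choosing $R=\lceil\lambda^{-1/(2w)}\rceil$ in~\eqref{eqn:two} bounds the upper limit by $2w$, and we let $w\downarrow\mu-1$.

Finally let $q_i$ be the denominators of the convergents of $x$, and take $R=q_{i+1}-1$. Then $d_R=\|q_ix\|_\bbZ\ge1/(2q_{i+1})$~\cite{Khinchin}. For $\lambda=(R\ln R)^{-2}$ we get $K(R)\le C/\ln^2R$. So~\eqref{eqn:two} bounds the lower limit by $2$.
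\end{proof}

In particular $\lambda/\gamma\to0$, and so $\kappa_n/\gamma\to0$ for each $n$. By~\eqref{eqn:J},
\begin{equation}\label{eqn:ell}
\frac{1-f_n}\gamma\longrightarrow\ell_n:=\max(H_n-H_\nb,0)\qquad(\lambda\to0).
\end{equation}
By~\eqref{eqn:sigma}, the sequence $\ell_n-\sigma_n$ is bounded. It vanishes at $\nb$.

We now return to the cavity and consider the discounted fidelity
\[
u=\lambda\sum_{k\ge0}z^k\,\bbT^{*k}(P),\qquad 0\le u\le I .
\]
It satisfies $u=\lambda P+zM_guM_g+zM_e\bbK(u)M_e$. Solving entrywise gives
\begin{equation}\label{eqn:u}
u=P+\bbS_z\bbK u .
\end{equation}
The map $\bbS_z\bbK$ has norm at most $z$ both on bounded operators and on $\fS$. Hence $u=\sum_j(\bbS_z\bbK)^jP\in\fS$. Also $u\ket\nb=\ket\nb$. Thus
\[
Z_\lambda=\gamma^{-1}(f-u)
\]
is a self-adjoint element of $\fS$ with $Z_\lambda=QZ_\lambda Q$.

\begin{lemma}\label{lem:error}
We have $\cE_1(Z_\lambda)\le C$. For every $\psi\in\cD(V)$, the vectors $Z_\lambda\psi$ converge weakly as $\lambda\to0$. The limit defines a symmetric operator $Z=QZQ$ on $\cD(V)$ with $\|Z\psi\|\le C\sqrt{V(\psi)}$.
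\end{lemma}
\begin{proof}
We have $\bbA_zf-P=v\kappa f$. By~\eqref{eqn:u}, Lemma~\ref{lem:chain} and~\eqref{eqn:L},
\begin{align}
\gamma(1-\bbS_z\bbK)Z_\lambda&=v\kappa f+\bbS_z\bbB f\label{eqn:res1}\\
&=v\gamma P-\tfrac12v\,\Omega_f+(\bbB+\tfrac12v\,\bbL^2)f-\bbA_z\bbB f .\label{eqn:res2}
\end{align}
Pair~\eqref{eqn:res2} with $X\in\fS$. Each of the four terms is at most $C\gamma\sqrt{\cE_z(X)}$, by Lemma~\ref{lem:chain} and the following facts.
\begin{enumerate}
\item We have $|X_{\nb\nb}|^2\le\cE_z(X)$.
\item The matrix $\Omega_f$ has entries only where $|n-m|=2$. There $1-S^z_{nm}\ge(1-\cos2\phi)/4>0$.
\item By~\eqref{eqn:nu}, the third term is at most $C\iprod{X,\bbB X}^{1/2}\|\bbL^2f\|_2$.
\item We have $\|\bbA_zX\|_2^2\le2\cE_z(X)$ and, by~\eqref{eqn:nu}, $\|\bbB f\|_2\le\frac12v\|\bbL^2f\|_2$.
\end{enumerate}
Taking $X=Z_\lambda$ and using Lemma~\ref{lem:form} gives $\cE_1(Z_\lambda)\le2\cE_z(Z_\lambda)\le C$.

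Let $\fE$ be the completion of $\fS$ in the norm $\cE_1^{1/2}$. Finite matrices are dense in $\fE$, and $\cB_1$ extends to a bounded coercive form on it. For a finite matrix $X$, \eqref{eqn:res1} gives
\[
\cB_1(X,Z_\lambda)=v\iprod{X,\gamma^{-1}\kappa f}+\iprod{\bbS_zX,\gamma^{-1}\bbB f}+\iprod{(\bbS_z-\bbS_1)X,\bbK Z_\lambda}.
\]
The first term tends to $0$. So does the third, because $(\bbS_z-\bbS_1)X\to0$ with fixed finite support, while each entry of $\bbK Z_\lambda=Z_\lambda-\bbB Z_\lambda$ stays bounded. Here we use Lemma~\ref{lem:sob} and $\|\bbB Z_\lambda\|_2^2\le2\cE_1(Z_\lambda)$.

For the second term, $\gamma^{-1}\bbL^2f$ is bounded in $\fS$ and converges entrywise by~\eqref{eqn:L} and~\eqref{eqn:ell}, so it converges weakly. The operator $\gamma^{-1}\bbB f$ is its image under the bounded multiplier $(\hat\nu(\tau)-1)/\tau^2$, and therefore converges weakly too. Since $\bbS_zX\to\bbS_1X$ in $\fS$, the second term has a limit.

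Thus $\cB_1(X,Z_\lambda)$ converges for every finite $X$. By coercivity, the bounded family $Z_\lambda$ has only one weak limit point in $\fE$, so it converges weakly there. By Lemma~\ref{lem:sob}, the map $X\mapsto X\psi$ extends to a bounded map from $\fE$ to $\cH$ for each $\psi\in\cD(V)$. This gives the weak convergence of $Z_\lambda\psi$. The bound on $Z$ follows from Lemma~\ref{lem:sob} applied to $Q\psi$, and~\eqref{eqn:sigma}.
\end{proof}

Define
\[
h(\psi)=\sum_n\ell_n|\psi_{(n)}|^2+\iprod{\psi|Z\psi}
\]
on $\cD(V)$, and $h=\infty$ elsewhere. Then $h(\psi)=h(Q\psi)$.

\begin{lemma}\label{lem:h}
For every $\psi\in\cH$, we have $\gamma^{-1}\iprod{\psi|I-u|\psi}\to h(\psi)$ as $\lambda\to0$. The form $h$ satisfies~\eqref{eqn:hV}.
\end{lemma}
\begin{proof}
Put $\Sigma_\lambda=\gamma^{-1}(I-u)=\gamma^{-1}(I-f)+Z_\lambda$, which is non-negative. For $\psi\in\cD(V)$ the limit follows from Lemma~\ref{lem:error} and~\eqref{eqn:ell}, with dominated convergence justified by Lemma~\ref{lem:chain}. Since $\|Q\psi\|^2\le CV(\psi)$, we also get
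\[
|h(\psi)-V(\psi)|\le C\|Q\psi\|\sqrt{V(\psi)}\le CV(\psi).
\]
This proves both upper bounds in~\eqref{eqn:hV}.

Let $\psi\notin\cD(V)$ be a unit vector and let $\chi$ be its truncation to $n\le R$. Positivity gives
\[
\iprod{\psi|\Sigma_\lambda|\psi}\ge2\,\re\iprod{\psi|\Sigma_\lambda|\chi}-\iprod{\chi|\Sigma_\lambda|\chi}.
\]
By Lemma~\ref{lem:error}, the right side converges to a number that is at least $V(\chi)-C\sqrt{V(\chi)}-C$. This tends to infinity with $R$, so $\iprod{\psi|\Sigma_\lambda|\psi}\to\infty$.

It remains to prove $h\ge C^{-1}V$. The space $Q\cD(V)$ with norm $\sqrt V$ embeds compactly in $\cH$, and $\ell-\sigma+Z$ is bounded from it to $\cH$. On this space $h$ is therefore represented by a non-negative operator of the form identity plus compact. Its null space $\cN$ is finite dimensional, and it suffices to show that $\cN=\{0\}$.

From $\Sigma_\lambda\ge z\,\bbT^*(\Sigma_\lambda)$ and Fatou's lemma,
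\[
h(\psi)\ge h(M_g\psi)+\int h(D_\beta M_e\psi)\,d\nu(\beta).
\]
So $\cN$ is invariant under $M_g$. It is then spanned by eigenvectors of $M_g$, and hence consists of finite vectors. If $0\ne\psi\in\cN$, then $M_e\psi$ is a nonzero finite vector and $QD_\beta M_e\psi\in\cN$ for some $\beta\ne0$. This contradicts Lemma~\ref{lem:finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:rate}]
Put $\bar\varepsilon(\lambda)=\lambda\sum_kz^k\varepsilon_k(\psi)=\iprod{\psi|I-u|\psi}$. For $\psi\notin\bbC\ket\nb$ we have $h(\psi)\in(0,\infty]$. By Lemmas~\ref{lem:arith} and~\ref{lem:h}, the lower and upper limits of $\bar\varepsilon(\lambda)\ln(1/\lambda)$ are $2h(\psi)$ and $2(\mu-1)h(\psi)$.

The sequence $\varepsilon_k$ is non-increasing and lies in $[0,1]$. Hence, for all $k$ and $\lambda$,
\[
(1-e^{-\lambda k})\,\varepsilon_k\le\bar\varepsilon(\lambda)\le\varepsilon_k+\lambda k .
\]
Fix $0<\eta<1$. Use the first inequality with $k\sim\lambda^{-1-\eta}$, where $e^{-\lambda k}\to0$. Use the second with $k\sim\lambda^{-1+\eta}$, where $\lambda k\ln k\to0$. In each case either variable may be chosen as a function of the other. Letting $\eta\to0$ shows that $\varepsilon_k\ln k$ and $\bar\varepsilon(\lambda)\ln(1/\lambda)$ have the same lower limit and the same upper limit.
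\end{proof}

\subsection{Several modes}
\begin{proof}[Proof of Theorem~\ref{the:modes}]
By rational independence the target is the only dark Fock state, and the eigenspaces of $M_g$ have dimension at most $2$. The definitions of $F,G,W,p$, the relations~\eqref{eqn:ker} and~\eqref{eqn:S}, and Lemma~\ref{lem:green} carry over with multi-indices, reading $(n-m)\cdot\phi$ for $(n-m)\phi$.

Since $\nu$ has a density and bounded support,
\[
1-|\hat\nu(\tau)|^2\ge C^{-1}\min(1,|\tau|^2),\qquad |1-\hat\nu(\tau)|^2\le C\min(1,|\tau|^2).
\]
As $\hat G=\hat\nu\,\hat W$, the first term of~\eqref{eqn:energy} gives
\[
\int\min(1,|\tau|^2)|\hat G|^2\le Cp,\qquad \|G-W\|_2^2\le Cp .
\]
For $n\ne m$ write $S=S^1_{nm}$. Then $(G-W)_{nm}=(1-tS)G_{nm}$ and
\[
2(1-tS)=(1-t^2S^2)+(1-tS)^2 .
\]
Using also the second term of~\eqref{eqn:energy}, we get $\sum_{n\ne m}(1-tS^1_{nm})|G_{nm}|^2\le Cp$. Since $1-tS\ge\min(1,1-S)$, \eqref{eqn:S} gives $\|UGU^\dagger-G\|_2^2\le Cp$. By~\eqref{eqn:rot} and the Cauchy--Schwarz inequality,
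\[
(1-p)^2=\tr{PG}^2\le Cp\int_{\bbC^d}\frac{|\hat P|^2}{\min(1,|\xi|^2)} .
\]
The integral is finite because $2d>2$. So $p$ stays away from $0$ as $t\uparrow1$, and $F\ne0$.

Suppose now that $\ker F$ contains a vector that is not a multiple of the target. By~\eqref{eqn:ker} it contains an eigenvector $\chi$ of $M_g$ orthogonal to the target. Then $M_e\chi$ is a nonzero finite vector, and $D_\beta M_e\chi\in\ker F$ for a set of $\beta$ of positive Lebesgue measure.

Let $\chi'\perp\ker F$, and represent the operators $i(a_j^\dagger-a_j)$ as multiplication by coordinates. The function $\beta\mapsto\iprod{\chi'|D_\beta M_e\chi}$ is then the Fourier transform of the product of $\overline{\chi'}$, a nonzero polynomial and a Gaussian. It is real analytic and vanishes on a set of positive measure, so it vanishes identically. Hence $\chi'=0$, which contradicts $F\ne0$. Therefore $\lim_k\varepsilon_k(\psi)=\iprod{\psi|F|\psi}>0$ for every unit vector $\psi$ that is not a multiple of the target.
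\end{proof}

\section{Conclusion}
In the ideal single-mode photon box with $\phi/\pi$ irrational, a dark Fock state is stabilized exactly and globally by a controller with no filter and no memory. For symmetric pulses satisfying Cram\'er's condition, the logarithmic Lyapunov function of~\cite{SMR} gives, to leading order, the constant in the $1/\ln k$ law of this controller, and the fluctuation of that law is set by the irrationality exponent of $\phi/\pi$.

Theorem~\ref{the:conv} covers a fixed pulse, but Theorems~\ref{the:rate} and~\ref{the:modes} do not. For a fixed pulse we have proved neither the rate nor the failure with several modes. We also do not know whether the error $O(\sqrt V)$ in~\eqref{eqn:hV} can be replaced by $O(1)$.

\end{document}
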